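# Nearest-neighbour smoothing and the central limit theorem on pregaussian Besov classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** For $1\le p<2$ and $d/2<s<d/p$, the unit ball of $B^s_{pq}(\mathbb R^d)$ is pregaussian for many laws, although the empirical process indexed by it is unbounded. We ask how far each observation must be spread to recover the Gaussian limit, if all that is known about the law is that the ball is pregaussian. Spread each observation, by a kernel, up to its $m_n$-th nearest neighbour. The resulting measure satisfies the uniform central limit theorem for every such law if and only if $m_n$ is bounded and eventually $p\ge(2m_n+2)/(2m_n+1)$. For $p=1$ no estimator satisfies it for all these laws. The best possible rate is then $\sqrt{\log n/(n\log\log n)}$, and the same construction attains it. For $p>1$, smoothing with a single bandwidth, however chosen, can lose a power of $n$.

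## 1. Introduction

Nickl [14] showed that, for $1\le p<2$ and $d/2<s<d/p$, the unit ball of $B^s_{pq}(\mathbb R^d)$ is pregaussian but not Donsker for a large class of laws with bounded densities. The same is true if $s=d/p$ and $q>1$. The empirical process fails to converge because functions in the ball can be arbitrarily large at an observation. This suggests smoothing out the atoms of the empirical measure, and we ask which amount of smoothing works *whenever the limit process exists*.

Smoothing is known to extend the central limit theorem beyond Donsker classes; see Giné and Nickl [8], who treat pregaussian Besov balls, Radulović and Wegkamp [16], and the application in Nickl and Reiß [15]. These results are applied to laws whose densities satisfy boundedness or smoothness conditions. Minimax rates over Besov balls of test functions are given by Uppal, Singh and Póczos [18], for densities in a second Besov space. For general pregaussian classes, Mendelson and Zinn [12] construct a modified empirical process that converges, and Bartl and Mendelson [1] construct mean estimators with Gaussian error bounds. Both constructions use the $L^2(P)$-geometry of the class, and hence information about the unknown law.

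We assume only that the ball is pregaussian, so the law may have an unbounded density or be singular. We use the variable kernel estimator of Breiman, Meisel and Purcell [4], and determine exactly which numbers of neighbours give the central limit theorem (Theorem 4). The answer does not depend on $s$, $q$ or $d$: one neighbour works precisely for $p\ge4/3$, two for $p\ge6/5$, and so on. A number of neighbours tending to infinity, which is the usual choice in density estimation, always fails for some law. For $p=1$ every estimator fails, and we find the exact loss in the rate (Theorem 6). Proposition 7 shows that for $p>1$ and $s<d/p$ the bandwidth has to vary with the location.

The geometric input is Stone's cone argument [17]. Spreading point charges at the nearest-neighbour scale is also a familiar device for Coulomb gases; see Leblé and Serfaty [10]. For $p=1$ we use ideas from the study of maxima of binomial variables by Cohen and Kontorovich [5] and Blanchard and Voráček [2]. Applying Fano's inequality to a flat profile with one raised coordinate follows Cohen, Kontorovich and Weiss [6].

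## 2. Besov spaces

Let $B^s_{pq}(\mathbb R^d)$ be the real Besov space, normed as in Definition 1 of [14]. Throughout the paper we assume

$$
1\le p<2,\quad 1\le q\le\infty,\quad\text{and either }\ d/2<s<d/p\ \text{ or }\ s=d/p,\ q>1. \tag{1}
$$

Let $r\in(2,\infty]$ and $q'$ be the conjugate exponents of $p$ and $q$, and put $\alpha=d/p-s$. Then $0\le\alpha<d(1/2-1/r)$, and $\alpha>0$ if $q'=\infty$.

**Definition 1.** The class $\mathcal U$ consists of the bounded continuous functions of Besov norm at most one. For a real function $\nu$ on $\mathcal U$, put $\|\nu\|_{\mathcal U}=\sup_{f\in\mathcal U}|\nu f|$.

Using continuous functions lets us treat singular laws; for the full ball see Remark 5. Every member of $\mathcal U$ is a bounded pointwise limit of members of one countable subclass, so suprema of random measures over $\mathcal U$ are measurable. Positive constants $c,C$ may depend on $d,s,p,q$ and on the fixed functions $\psi,\phi,K$ introduced below.

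We need two standard descriptions of the norm. Let $\psi$ be a compactly supported Daubechies scaling function on $\mathbb R^d$ with more than $d$ continuous derivatives, multiplied by a constant so that $|\psi|\le1$. Put $\psi_{jk}=\psi(2^j\cdot-k)$ for $j\ge0$, $k\in\mathbb Z^d$. Let $\Pi_j$ be the associated projections, with $\Pi_{-1}=0$. For $f\in\mathcal U$ we have $\Pi_jf\to f$ boundedly and pointwise, and

$$
\Pi_jf-\Pi_{j-1}f=\sum_kc_{jk}(f)\psi_{jk},\qquad \big\|(2^{-j\alpha}\|c_{j\cdot}(f)\|_p)_{j}\big\|_q\le C;
$$

see Chapter 2 of [13]. By Hölder's inequality, every finite signed measure $\nu$ satisfies

$$
\sup_{f\in\mathcal U}|\nu(f-\Pi_Jf)|\le C\big\|(2^{j\alpha}\|\nu\psi_{j\cdot}\|_r)_{j>J}\big\|_{q'},\qquad J\ge-1. \tag{2}
$$

Fix an integer $A>\max(4,\sqrt d)$ such that $[-A,A]^d$ contains the closed $2$-neighbourhood of the support of $\psi$. Put

$$
Q_{jk}=2^{-j}(k+[0,1)^d),\qquad Q^*_{jk}=2^{-j}(k+[-A,A+1)^d).
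$$

The enlarged cubes $Q_{jk}^*$ of level $j$ split into $D=(2A+1)^d$ families of disjoint cubes. Each enlarged cube of level $j+1$ lies in one of level $j$.

Fix $\phi\in C_c^\infty$ with $0\le\phi\le1$ and $\phi=1$ on $Q^*_{00}$, and put $\phi_{jk}=\phi(2^j\cdot-k)$. By the atomic decomposition [7], which requires no vanishing moments when $s>0$ and $p\ge1$, a finite sum $\sum c_{jk}\phi_{jk}$ has Besov norm at most $C\|(2^{-j\alpha}\|c_{j\cdot}\|_p)_j\|_q$. Hence

$$
\|\nu\|_{\mathcal U}\ge c\big\|(2^{j\alpha}\|\nu\phi_{j\cdot}\|_r)_{j\ge0}\big\|_{q'}. \tag{3}
$$

For a finite measure $\mu$, let $W_\mu$ be the centred Gaussian process with covariance $\mu(fg)$, in a version separable on $\mathcal U$. Inequalities (2) and (3) also hold almost surely for $\nu=W_\mu$. Put $w(\mu)=E\|W_\mu\|_{\mathcal U}$. Then $w$ is subadditive and $w(a\mu)=\sqrt a\,w(\mu)$.

Finally, put $\omega_H=\|(2^{j\alpha})_{0\le j\le H}\|_{q'}$. By (1),

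$$
\omega_H\uparrow\infty,\qquad\omega_{H+1}\le C\omega_H,\qquad\omega_H\le(H+1)2^{H\alpha}. \tag{4}
$$

## 3. Main results

Let $X_1,X_2,\dots$ be independent with law $P$, let $P_n$ be the empirical measure, and put $\nu_n=\sqrt n(P_n-P)$. The class $\mathcal U$ is *$P$-pregaussian* if the centred Gaussian process $\mathbb G_P$ with covariance $P(fg)-Pf\,Pg$ has a tight version in $\ell^\infty(\mathcal U)$. Equivalently, it has a version whose paths are bounded and uniformly continuous for its own $L^2$-semimetric ([19], Section 1.5).

Let $\mathcal P$ be the set of laws, other than point masses, for which $\mathcal U$ is pregaussian. [For a point mass our estimator equals $P$.] Let $\mathcal P_0$ consist of the absolutely continuous members of $\mathcal P$ supported in $[0,1]^d$. Theorem 5 of [14] gives the following.

**Proposition 2** (Nickl). *If $P$ has a density $\varphi$ such that $(1+|x|)^d\varphi(x)$ is bounded, then $P\in\mathcal P$.*

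Every $P\in\mathcal P$ is nonatomic and satisfies $\|P\|_{\mathcal U}<\infty$, by Lemma 8 in the Appendix. On the other hand, $\|P_n\|_{\mathcal U}=\infty$ by (3) and (4). So $\mathcal U$ is Donsker for no $P\in\mathcal P$.

Fix a bounded Borel function $K$ that vanishes outside the open unit ball, has integral one, and satisfies $\int y^\beta K(y)\,dy=0$ for all multi-indices with $1\le|\beta|\le d/2$. For $d\le3$ the uniform density on the ball will do.

**Definition 3.** For $1\le m<n$, let $R_i$ be the $m$-th smallest of the distances $|X_l-X_i|$, $l\le n$, $l\ne i$. For $m=0$ put $R_i=0$. Define

$$
\hat P_{n,m}f=\frac1n\sum_{i=1}^n\int f(X_i+R_iy)K(y)\,dy,\qquad\hat\nu_{n,m}=\sqrt n(\hat P_{n,m}-P).
$$

If $P\in\mathcal P$ and $m\ge1$, then almost surely $\hat P_{n,m}$ has a bounded, compactly supported density, and so $\hat\nu_{n,m}\in\ell^\infty(\mathcal U)$.

Our upper bounds rest on two facts proved in the Appendix. For a nonnegative summable sequence $x$ with decreasing rearrangement $x_{(1)}\ge x_{(2)}\ge\cdots$, put

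$$
\Gamma(x)=\Big(\sum_kx_k^{r/2}\Big)^{1/r}\ \text{ if }r<\infty,\qquad \Gamma(x)=\sup_i\big(x_{(i)}\log(ei)\big)^{1/2}\ \text{ if }r=\infty.
$$

Let $\pi_{jk}=P(Q^*_{jk})$, $a_j=2^{j\alpha}\Gamma(\pi_{j\cdot})$ and $\sigma_j=2^{j\alpha}\max_k\pi_{jk}^{1/2}\le a_j$. The first fact (Lemma 8) is that every $P\in\mathcal P$ satisfies

$$
\lim_{J\to\infty}\|(a_j)_{j>J}\|_{q'}=0,\qquad\sum_je^{-\varepsilon/\sigma_j^2}<\infty\quad\text{for all }\varepsilon>0. \tag{5}
$$

Next put $N_{jk}=nP_n(Q^*_{jk})$, $\lambda_{jk}=n\pi_{jk}$, $S_{jk}=n(P_n-P)\psi_{jk}$, $b_j=2^{j\alpha}/\sqrt n$, and

$$
T_{jk}=\min\Big\{|S_{jk}|+\sqrt{mN_{jk}},\ \lambda_{jk}+N_{jk}1\{N_{jk}>m\}\Big\},\qquad Z_j=b_j\|T_{j\cdot}\|_r.
$$

The second fact (Lemma 9) is deterministic. There is $\varepsilon_0>0$ such that, for $1\le m<n$ and $J\ge0$,

$$
\sup_{f\in\mathcal U}|\hat\nu_{n,m}f-\nu_n\Pi_Jf|\le C\|(Z_j)_{j>J}\|_{q'}+C_J\,m\,n^{-\varepsilon_0}. \tag{6}
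$$

We also note that, for fixed $J$, the process $f\mapsto\nu_n\Pi_Jf$ converges in law to a tight limit in $\ell^\infty(\mathcal U)$. Indeed, $(\psi_{jk}(X_1))_{j\le J,k}$ is a bounded random vector in $\ell^2$, and the vectors $(c_{jk}(f))_{j\le J,k}$, $f\in\mathcal U$, are bounded in $\ell^p\subset\ell^2$. So the Hilbert space central limit theorem applies.

### 3.1. The number of neighbours

**Theorem 4.** *Assume (1), and let $0\le m_n<n$ be integers. The following are equivalent.*

1. *For every $P\in\mathcal P$, the process $\hat\nu_{n,m_n}$ is almost surely bounded for large $n$ and converges in law to $\mathbb G_P$ in $\ell^\infty(\mathcal U)$.*
2. *For every $P\in\mathcal P_0$, $\|\hat P_{n,m_n}-P\|_{\mathcal U}=O_P(n^{-1/2})$.*
3. *The sequence $(m_n)$ is bounded, and $p\ge(2m_n+2)/(2m_n+1)$ for all large $n$.*

*In this case also $\hat\nu_{n,m_n}f-\nu_nf\to0$ in probability for all $f\in\mathcal U$ and $P\in\mathcal P$.*

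The inequality in Part 3 says that $m_n+1\ge r/2$. It compares the probability, of order $\lambda^{m+1}$, that a cube with small expected count $\lambda$ holds more than $m$ observations, with the Gaussian moment of order $\lambda^{r/2}$.

*Proof.* Clearly 1 implies 2.

*Proof that 3 implies 1.* It suffices to treat a fixed $m$ with $r\le2m+2$. Then $m\ge1$ and $r<\infty$. Constants may depend on $m$ in this part. We claim that

$$
\lim_{J\to\infty}\limsup_{n\to\infty}\Pr\big(\|(Z_j)_{j>J}\|_{q'}>\varepsilon\big)=0\qquad\text{for all }\varepsilon>0. \tag{7}
$$

Given (7), inequality (6) and the finite partition criterion ([19], Theorem 1.5.6) show that $\hat\nu_{n,m}$ is asymptotically tight. Since $E[\nu_n(f-\Pi_Jf)]^2\le P(f-\Pi_Jf)^2\to0$ as $J\to\infty$, we also get $\hat\nu_{n,m}f-\nu_nf\to0$ in probability. This identifies the limit, so only (7) remains.

Put $\Lambda_j=\sum_k\lambda_{jk}^{r/2}=(a_j/b_j)^r$. For fixed $n$ this tends to zero as $j\to\infty$. Fix $\eta\in(0,1)$, and let $j^*$ be the least $j>J$ with $\Lambda_j\le\eta$. Then $\lambda_{j^*k}\le1$ for all $k$, and

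$$
\Pr\big(\max_kN_{j^*k}>m\big)\le\sum_k\lambda_{j^*k}^{m+1}\le\eta.
$$

Outside this event, the nesting of the enlarged cubes gives $N_{jk}\le m$ and $T_{jk}\le\lambda_{jk}\le\lambda_{jk}^{1/2}$ for all $j\ge j^*$ and all $k$. Thus $Z_j\le a_j$ for all $j\ge j^*$.

Now let $J<j<j^*$, so that $\Lambda_j>\eta$ and $b_j\le\eta^{-1/r}a_j$. Call $k$ *heavy* if $\lambda_{jk}\ge1$, and *light* otherwise. For heavy $k$ we have $N_{jk}^{1/2}\le\lambda_{jk}^{1/2}+|N_{jk}-\lambda_{jk}|$. Use the first expression in $T_{jk}$ for heavy $k$ and the second for light $k$. This gives

$$
Z_j\le C\big(a_j+b_jY_j+b_jV_j^{1/r}\big),
$$

where $Y_j$ is the $\ell^r$-norm of $(S_{jk},N_{jk}-\lambda_{jk})_{k\text{ heavy}}$ and $V_j=\sum_{k\text{ light}}N_{jk}^r1\{N_{jk}>m\}$.

The variable $Y_j$ is the norm of a sum of $n$ independent, identically distributed centred vectors of norm at most $C$. Rosenthal's inequality, applied to each coordinate, gives $EY_j\le C\Lambda_j^{1/r}$. By bounded overlap and $p\le2$, every linear functional of norm one of the sum has variance at most $C\max_k\lambda_{jk}=C\sigma_j^2/b_j^2$. Talagrand's inequality in the form of [3] says that, for summands of norm at most $B$ and such a variance bound $v$, the norm exceeds twice its mean plus $C(\sqrt{vx}+Bx)$ with probability at most $e^{-x}$. Hence

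$$
\Pr\big(b_jY_j>C(a_j+\sigma_j\sqrt x+b_jx)\big)\le e^{-x},\qquad x>0. \tag{8}
$$

For light $k$ and any $v>0$,

$$
EN_{jk}^v1\{N_{jk}>m\}\le\sum_{i>m}i^v\lambda_{jk}^i/i!\le C_v\lambda_{jk}^{m+1}\le C_v\lambda_{jk}^{r/2}.
$$

Split $V_j$ into $D$ sums over disjoint cubes, and let $V$ be one of them. Multinomial counts are negatively associated [9]. In particular, the expectation of a product of nonnegative increasing functions of distinct counts is at most the product of the expectations. Expanding powers of $V$ therefore gives

$$
EV\le C\Lambda_j,\qquad\operatorname{Var}V\le C\Lambda_j,\qquad EV^v\le C_v(\Lambda_j+\Lambda_j^v)\quad(v\in\mathbb N). \tag{9}
$$

If $q'<\infty$, then (8), and (9) with $v\ge q'/r$, yield $EZ_j^{q'}\le C_\eta a_j^{q'}$ for $J<j<j^*$. By (5) and Markov's inequality the upper limit in (7) is at most $\eta$, which is arbitrary.

If $q'=\infty$, put $\bar a=\sup_{j>J}a_j$. Since $\alpha>0$, the $b_j$ increase geometrically, and $\sum_{J<j<j^*}b_j\le C_\eta\bar a$. Taking $x=\min(\varepsilon^2/\sigma_j^2,\varepsilon/b_j)$ in (8), we get

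$$
\sum_{J<j<j^*}\Pr\big(b_jY_j>C(\bar a+2\varepsilon)\big)\le\sum_{j>J}e^{-\varepsilon^2/\sigma_j^2}+C_\eta\bar a/\varepsilon.
$$

Chebyshev's inequality and (9) give

$$
\sum_{J<j<j^*}\Pr\big(b_j^rV_j>C\bar a^r+\varepsilon^r\big)\le C\varepsilon^{-2r}\sum_{J<j<j^*}b_j^ra_j^r\le C_\eta(\bar a/\varepsilon)^{2r}.
$$

By (5), both bounds tend to zero as $J\to\infty$, uniformly in $n$. Since $\varepsilon$ and $\eta$ are arbitrary, (7) follows.

*Proof that 2 implies 3.* We first describe a construction that will be used again in Theorem 6. Fix disjoint open cubes $\Omega_0,\Omega_1,\ldots\subset[0,1]^d$. For $H\ge M$, an *$(N,M,H)$-block* in $\Omega_l$ is a family of dyadic cubes $I_1,\dots,I_N$ of side $2^{-H}$ whose open $2^{-M}$-neighbourhoods are disjoint and lie in $\Omega_l$. Such blocks exist when $M$ is large and $N\le c_l2^{Md}$. Let $U_i$ be the uniform law on $I_i$. Put $\gamma_N=N^{1/r}$ if $r<\infty$, and $\gamma_N=\sqrt{\log(eN)}$ if $r=\infty$. Lemma 10 gives

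$$
w(U_1+\dots+U_N)\le C(2^{Md}+\gamma_N\omega_H). \tag{10}
$$

Let $j_n$ be the least integer with $2^{j_nd}\ge n\log n$. By (4) and $\alpha<d/2$, we have $\omega_{j_n}=O(n^{1/2-\delta})$ for some $\delta>0$. So if $n$ is large and $\omega_H\ge\sqrt n/\log n$, then $H>j_n$ and $\|(2^{j\alpha})_{j_n<j\le H}\|_{q'}\ge\omega_H/2$. For $j\le H$, write $\phi_j^i$ for the function $\phi_{jk}$ with $Q_{jk}\supset I_i$. For such $n$ and $H$, (3) gives

$$
\|\nu\|_{\mathcal U}\ge c\,\omega_H\min_{j_n<j\le H}|\nu\phi_j^i|,\qquad i=1,\dots,N. \tag{11}
$$

Suppose now that Part 3 fails. Along a subsequence, to which we restrict $n$, either (I) $m_n=m$ is constant and $r>2m+2$, or (II) $m_n\to\infty$. For each $l\ge1$ choose $N,\lambda,\tau$ as follows.

- In case (I), fix $\beta$ with $2/r<\beta<1/(m+1)$, and put $\tau=1$ and $\lambda=N^{-\beta}$. Take $N$ so large that $\gamma_N\sqrt\lambda\le4^{-l}$, and that the maximum of $N$ independent Poisson variables of mean $\lambda$ exceeds $m$ with probability greater than $1-2^{-l}$. The latter is possible because $N\lambda^{m+1}\to\infty$.
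- In case (II), put $N=1$ and $\lambda=\tau=16^l$.

In both cases $\gamma_N\sqrt\lambda\le4^{-l}\tau$. Fix $M$ large enough for blocks of $N$ cubes to exist in $\Omega_l$. Then take $n=n_l>n_{l-1}$ large; all requirements below depend only on the parameters just chosen. Let $H$ be the least integer with $\tau\omega_H\ge2^l\sqrt n$, take an $(N,M,H)$-block in $\Omega_l$, and put

$$
\mu_l=\frac\lambda n(U_1+\dots+U_N).
$$

For large $n$ the mass of $\mu_l$ is at most $2^{-l-1}$, and $w(\mu_l)\le C2^{-l}$ by (4) and (10). Let $\mu_0$ be the multiple of Lebesgue measure on $\Omega_0$ that makes $P=\sum_{l\ge0}\mu_l$ a probability measure. By Lemma 10, $P\in\mathcal P_0$.

Consider a sample of size $n=n_l$, a cube $I_i$ of the $l$-th block, and $j_n<j\le H$. For large $n$ the support of $\phi_j^i$ lies within $2^{-M-1}$ of $I_i$, so $nP\phi_j^i=\lambda$. The observations with radius at least $2^{-M-1}$ together contribute to $n\hat P_{n,m_n}\phi_j^i$ at most

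$$
Cn2^{Md}2^{-jd}\le C2^{Md}/\log n\le1/4
$$

in absolute value. Observations outside $I_i$ are almost surely at distance at least $2^{-M}$ from it, so those with smaller radius contribute nothing.

In case (I), by Poisson approximation, some $I_i$ holds more than $m$ observations with probability at least $1-2^{-l}$. Each of them has radius at most $\sqrt d\,2^{-H}<2^{-M-1}$ and contributes exactly one, since $A>\sqrt d$. Also $\lambda\le1/16$. In case (II), with probability at least $1-\lambda/m_n\ge1-2^{-l}$, the cube $I_1$ holds at most $m_n$ observations, and these all have radius at least $2^{-M}$.

Thus in both cases, with probability at least $1-2^{-l}$, there is an $i$ such that $n|(\hat P_{n,m_n}-P)\phi_j^i|\ge\tau/2$ for all $j_n<j\le H$. By (11) we then have

$$
\|\hat\nu_{n,m_n}\|_{\mathcal U}\ge c\tau\omega_H/\sqrt n\ge c2^l.
$$

So Part 2 fails. □

**Remark 5.** (i) For $p>1$ the proof of convergence uses only (5), which implies $\|P\|_{\mathcal U}<\infty$ by (2). So (5) implies $P\in\mathcal P$. For example, if $P(B(x,\rho))\le C\rho^\delta$ for all $x,\rho$, with $\delta(1/2-1/r)>\alpha$, then $a_j$ decays geometrically. Some $\delta<d$ are admissible, so $\mathcal P$ contains singular laws.

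(ii) For absolutely continuous $P\in\mathcal P$, the upper bounds in Theorems 4 and 6 extend to the full unit ball with arbitrary Borel representatives, which is the class used in [14]. The mollifications of a member $f$ of that ball lie in $\mathcal U$, and converge to $f$ in $L^p$ and almost everywhere. They also converge in $L^2(P)$, because $\mathcal U$ is totally bounded there. Hence the supremum and the $L^2(P)$-modulus of continuity of $\hat\nu_{n,m}$ are unchanged.

### 3.2. The case $p=1$

By Theorem 4, no sequence $(m_n)$ works for $p=1$. We now show that no other estimator works either. By an *estimator* we mean any family $\tilde P_nf$, $f\in\mathcal U$, of measurable functions of $X_1,\dots,X_n$; it need not be linear in $f$. For large $n$ put

$$
t_n=\frac{\log n}{\log\log n}.
$$

**Theorem 6.** *Assume (1) with $p=1$.*

1. *If $m_n=\lceil3t_n\rceil$, then $\|\hat P_{n,m_n}-P\|_{\mathcal U}=o_P(\sqrt{t_n/n})$ for every $P\in\mathcal P$.*
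2. *For all estimators $\tilde P_n$ and all positive $\varepsilon_n$ with $\liminf\varepsilon_n=0$, there is $P\in\mathcal P_0$ such that*
$$
\limsup_{n\to\infty}{\Pr}_*\big(\|\tilde P_n-P\|_{\mathcal U}>\varepsilon_n\sqrt{t_n/n}\big)=1,
$$
*where $\Pr_*$ denotes inner probability.*

The law in Part 2 does not depend on $n$.

*Proof. Part 1.* Write $t=t_n$, $m=m_n$ and $\Gamma_j=\Gamma(\lambda_{j\cdot})=a_j/b_j$. By (6) and the tightness of $\nu_n\Pi_J$, it suffices to prove (7) with $Z_j/\sqrt t$ in place of $Z_j$. Let $j^*$ be the least $j>J$ with $\Gamma_j^2\le t$. At each level we rank the cubes by decreasing $\lambda_{jk}$. Then the cube of rank $i$ has $\lambda_{jk}\le\Gamma_j^2/\log(ei)$, and $\sum_k\lambda_{jk}=Dn$.

A binomial variable of mean $\lambda$ exceeds $m$ with probability at most $\lambda(e\lambda/m)^m$. Splitting the ranks at $e^{\sqrt{\log n}}$, we obtain

$$
\Pr\big(\max_kN_{j^*k}>m\big)\le e^{\sqrt{\log n}}\,t\,(e/3)^{3t}+Dn(\log n)^{-3t/2}\longrightarrow0,
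$$

since the last term equals $Dn^{-1/2}$. Outside this event, nesting gives $T_{jk}\le\lambda_{jk}\le\sqrt{t\lambda_{jk}}$ for all $j\ge j^*$. Hence $Z_j\le\sqrt t\,a_j$ for these $j$.

Let $J<j<j^*$ and $\rho=\Gamma_j^2/t>1$. By Bennett's inequality, each of $|S_{jk}|$ and $|N_{jk}-\lambda_{jk}|$ exceeds $z$ with probability at most $2(1+z/\lambda_{jk})^{-z/2}$. Take $z=y\sqrt t\,\Gamma_j=yt\sqrt\rho$ with $y\ge16$. By concavity, $\sqrt\rho\log(1+x/\sqrt\rho)\ge\log(1+x)$ for $x\ge0$.

For ranks at most $e^t$ we have $\lambda_{jk}\le t\rho$, so

$$
(1+z/\lambda_{jk})^{-z/2}\le(1+y)^{-yt/2}\le e^{-yt}.
$$

For the other ranks $\lambda_{jk}\le\rho$. Since $z\ge4$ and $t\log t\sim\log n$, we have for large $n$

$$
(1+z/\lambda_{jk})^{-z/2}\le\lambda_{jk}(1+z/\rho)^{-z/4}\le\lambda_{jk}(1+t)^{-yt/4}\le\lambda_{jk}n^{-y/8}.
$$

Summing over $k$, we find that all $|S_{jk}|$ and $|N_{jk}-\lambda_{jk}|$ are at most $z$, except with probability at most $Ce^{-yt/16}$. In that case $N_{jk}\le(1+y)\Gamma_j^2$ and $T_{jk}\le Cy\sqrt t\,\Gamma_j$. Thus

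$$
\Pr\big(Z_j>Cy\sqrt t\,a_j\big)\le Ce^{-yt/16},\qquad y\ge16,\quad J<j<j^*.
$$

If $q'<\infty$, this gives $E(Z_j/\sqrt t)^{q'}\le Ca_j^{q'}$, and we apply (5) and Markov's inequality. If $q'=\infty$, then $\alpha>0$ and these levels satisfy $2^{2j\alpha}<na_j^2/t$, so there are $O(\log n)$ of them. Since $e^{-t}\log n\to0$, a union bound with $y=16$ and (5) complete the proof of Part 1.

*Part 2.* Restrict $n$ to a subsequence along which $\varepsilon_n\to0$. For $l\ge1$ take $n=n_l>n_{l-1}$ large, and put

$$
M=\Big\lfloor\frac{\log_2n}{4d}\Big\rfloor,\qquad N=N_l=\lceil n^{1/5}\rceil,\qquad\lambda=\frac1{\log n},\qquad\tau=\frac{t_n}l.
$$

Let $H$ be the least integer with $\sqrt\tau\,\omega_H\ge2^{-l}\sqrt n$. For large $n$ there is an $(N,M,H)$-block in $\Omega_l$. Define

$$
\mu_{l,\theta}=\frac\lambda n(U_1+\dots+U_N)+\frac\tau nU_\theta,\qquad\theta=1,\dots,N.
$$

The mass of $\mu_{l,\theta}$ does not depend on $\theta$, and is at most $2^{-l-1}$ for large $n$. Also $2^{Md}\le n^{1/4}$ and $\gamma_N\sqrt\lambda\le1\le\sqrt\tau$. So (10), applied to the block and to the single cube $I_\theta$, gives $w(\mu_{l,\theta})\le C2^{-l}$.

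For $\theta\ne\theta'$ and $j_n<j\le H$ we have $(\mu_{l,\theta}-\mu_{l,\theta'})\phi_j^\theta=\tau/n$. By (11), for large $n$,

$$
\|\mu_{l,\theta}-\mu_{l,\theta'}\|_{\mathcal U}\ge c\tau\omega_H/n\ge c2^{-l}l^{-1/2}\sqrt{t_n/n}>2\varepsilon_n\sqrt{t_n/n}.
$$

Choose a finite class $\mathcal F_l\subset\mathcal U$ on which all these pairs are still separated by more than $2\varepsilon_n\sqrt{t_n/n}$.

For $\vartheta=(\theta_l)_{l\ge1}$ put $P_\vartheta=\mu_0+\sum_l\mu_{l,\theta_l}$, with $\mu_0$ chosen as before. By Lemma 10, every $P_\vartheta$ lies in $\mathcal P_0$. If $\vartheta$ and $\vartheta'$ differ only in coordinate $l$, the Kullback–Leibler divergence between the laws of samples of size $n=n_l$ is

$$
\tau\log(1+\tau/\lambda)\le2\tau\log\log n\le\frac{10}l\log N.
$$

Let $e_l(\vartheta)$ be the probability under $P_\vartheta$ that $\max_{f\in\mathcal F_l}|\tilde P_nf-P_\vartheta f|\le\varepsilon_n\sqrt{t_n/n}$, where $n=n_l$. If the other coordinates are known, the minimum distance rule on $\mathcal F_l$ recovers $\theta_l$ on this event. By Fano's inequality, the average of $e_l$ over $\theta_l$ is at most $10/l+\log2/\log N_l$.

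Now choose the $\theta_l$ independently and uniformly. Then $Ee_l\to0$, and Fatou's lemma gives a $\vartheta$ with $\liminf_le_l(\vartheta)=0$. Take $P=P_\vartheta$. □

### 3.3. A single bandwidth

Put $K_h=h^{-d}K(\cdot/h)$. The ordinary kernel estimator $P_n*K_h$ cannot replace $\hat P_{n,m}$ in Theorem 4, even if $h$ is chosen knowing both the sample and $P$.

**Proposition 7.** *Let $1<p<2$ and $d/2<s<d/p$. Let $P$ have density proportional to $|x|^{\beta-d}$ on the unit ball. If $\beta>2\alpha$ is sufficiently close to $2\alpha$, then $P\in\mathcal P$ and, for some $\delta>0$,*

$$
\Pr\Big(\inf_{h>0}\|P_n*K_h-P\|_{\mathcal U}\ge n^{-1/2+\delta}\Big)\longrightarrow1.
$$

*Proof.* Constants may depend on $\beta$. For $\beta$ close to $2\alpha$ we have $\beta<d$, and we can choose $\zeta,\zeta'$ with

$$
\frac1d<\frac{1/2-1/r}\alpha<\zeta<\zeta'<\frac1{2(\beta-\alpha)}.
$$

We have $\pi_{jk}\le C2^{-j\beta}(1+|k|)^{\beta-d}$, and $\pi_{jk}=0$ for $|k|>C2^j$. Hence

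$$
a_j^r\le C(1+j)\big(2^{jr(\alpha-\beta/2)}+2^{jr(d/2-s)}\big).
$$

So (5) holds, and $P\in\mathcal P$ by Remark 5(i). Put $h_0=n^{-\zeta}$.

Call $X_i$ isolated if $|X_i|>1/2$ and no other observation is within distance $C_1h_0$ of it, where $C_1$ is a large constant. Since $nh_0^d\to0$, at least $cn$ observations are isolated with probability tending to one. Given $h\le h_0$, choose $j$ with $2^{-j-1}<h\le2^{-j}$. The isolated observations lie in distinct cubes $Q_{jk}$, and for these

$$
n(P_n*K_h)\phi_{jk}=1,\qquad nP\phi_{jk}\le Cnh_0^d\le1/2.
$$

By (3), $\|P_n*K_h-P\|_{\mathcal U}\ge cn^{\alpha\zeta+1/r-1}$ simultaneously for all $h\le h_0$.

The variable $|X_1|^\beta$ is uniform on $[0,1]$. By Daniels' inequality, with probability at least $1-1/\log n$ we have $P_n(B(0,\rho))\le\rho^\beta\log n$ for all $\rho>0$. Choose $j$ with $2^{-j-1}<n^{-\zeta'}\le2^{-j}$. For large $n$ the support of $\phi_{j0}$ lies in $B(0,h_0)$. On the event just described, for all $h\ge h_0$,

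$$
|(P_n*K_h)\phi_{j0}|\le C2^{-jd}h^{-d}P_n(B(0,2h))\le C2^{-jd}h_0^{\beta-d}\log n=o(2^{-j\beta}).
$$

Since $P\phi_{j0}\ge2^{-j\beta}$, (3) gives $\|P_n*K_h-P\|_{\mathcal U}\ge cn^{-\zeta'(\beta-\alpha)}$ for all $h\ge h_0$. In both lower bounds the exponent exceeds $-1/2$. □

## Appendix A: Technical results

**Lemma 8.** *Every $P\in\mathcal P$ satisfies $\|P\|_{\mathcal U}<\infty$ and (5). In particular, $P$ has no atoms.*

*Proof.* Let $\operatorname{sd}$ denote the standard deviation under $P$. It is bounded on $\mathcal U$ because $\mathbb G_P$ is bounded. Since $P$ is not a point mass, there is $\chi\in C_c^\infty$ with $\operatorname{sd}(\chi)>0$. The identity $\chi\,Pf=\chi f-\chi(f-Pf)$ gives

$$
|Pf|\operatorname{sd}(\chi)\le\operatorname{sd}(\chi f)+\|\chi\|_\infty\operatorname{sd}(f).
$$

Multiplication by $\chi$ is bounded on $B^s_{pq}$, so $\|P\|_{\mathcal U}<\infty$.

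We may therefore realize $W=W_P$ as $\mathbb G_Pf+\xi Pf$, with $\xi$ an independent standard normal variable. Its paths are bounded and uniformly $L^2(P)$-continuous on $\mathcal U$. Consequently $w(P)<\infty$, and as $\delta\to0$,

$$
E\sup\{|Wf|:f\in\mathcal U,\ Pf^2\le\delta^2\}\to0,\qquad\delta^2\log\mathcal N(\delta)\to0. \tag{12}
$$

Here $\mathcal N(\delta)$ is the covering number of $\mathcal U$ in $L^2(P)$. The first limit follows by dominated convergence, and the second is Sudakov's theorem ([11], Corollary 3.19).

Put $\xi_j=2^{j\alpha}\|W\phi_{j\cdot}\|_r$. We claim that $E\xi_j\ge ca_j$. If $r<\infty$, this follows from $P\phi_{jk}^2\ge\pi_{jk}$ and Jensen's inequality. If $r=\infty$, consider the $i$ indices with the largest $\pi_{jk}$. At least $\max(1,ci)$ of the corresponding $\phi_{jk}$ have disjoint supports, and so give independent Gaussian variables. The expected maximum of their absolute values is at least $c(\pi_{j,(i)}\log(ei))^{1/2}$, which proves the claim.

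By (3) and Jensen's inequality, $\|(a_j)\|_{q'}\le Cw(P)$. If $q'<\infty$ this proves (5), since $\sigma_j\le a_j$.

Let $q'=\infty$, so that $\alpha>0$. Choose $k_j$ maximizing $\pi_{jk}$, and put $f_j=2^{j\alpha}\phi_{jk_j}\in C\mathcal U$. If $l-j\ge1/\alpha$, then $f_l-f_j\ge2^{l\alpha}/2$ on $Q^*_{lk_l}$, and so $\|f_l-f_j\|_{L^2(P)}\ge\sigma_l/2$. Therefore $\#\{j:\sigma_j\ge\delta\}\le C\mathcal N(c\delta)$. By (12), $\sigma_j\to0$, and the decreasing rearrangement satisfies $\sigma_{(i)}^2\log i\to0$. This gives the second part of (5).

Finally, $\xi_j$ is the supremum of $W$ over the finite sums $f=2^{j\alpha}\sum_kc_k\phi_{jk}$ with $\|c\|_p\le1$. These lie in $C\mathcal U$, and bounded overlap together with $\|c\|_2\le1$ gives $Pf^2\le C\sigma_j^2$. By (12), $a_j\le CE\xi_j\to0$. □

**Lemma 9.** *Let $L=\lfloor d/2\rfloor+1$ and $\kappa=L/d\in(1/2,1]$. Inequality (6) holds for every law and every sample, with $\varepsilon_0=\min(1/2-1/r,\kappa-1/2)$ and constants independent of $m$ and $n$.*

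*Proof.* The open balls $B(X_i,R_i)$ satisfy

$$
\sum_i1_{B(X_i,R_i)}\le Cm. \tag{13}
$$

To see this, as in [17], cover $\mathbb R^d$ by $C$ cones with vertex $x$ and angular diameter at most $\pi/3$. Suppose one cone holds $m+1$ observations whose balls contain $x$, and let $X_i$ be the farthest of them from $x$. The other $m$ are within distance $|X_i-x|<R_i$ of $X_i$, which contradicts the definition of $R_i$.

Let $K^{(i)}$ be the signed measure $f\mapsto\int f(X_i+R_iy)K(y)\,dy$. Write $n\hat P_{n,m}=\Sigma'_j+\Sigma''_j$, where $\Sigma_j'$ is the sum of the $K^{(i)}$ with $R_i\le2^{-j}$.

*Small radii.* Taylor's formula and the moment conditions on $K$ give

$$
|(\Sigma'_j-nP_n)\psi_{jk}|\le C\sum_{i:X_i\in Q^*_{jk}}\min(1,2^jR_i)^L.
$$

Integrating (13) over the $2^{-j}$-neighbourhood of $Q^*_{jk}$ shows that the same sum with exponent $d$ is at most $Cm$. By Hölder's inequality,

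$$
|(\Sigma'_j-nP_n)\psi_{jk}|\le C\min(N_{jk},m^\kappa N_{jk}^{1-\kappa})\le C\sqrt{mN_{jk}}. \tag{14}
$$

If $R_i\le2^{-j}$ and $K^{(i)}\psi_{jk}\ne0$, then the closed ball of radius $R_i$ about $X_i$ lies in $Q^*_{jk}$. This ball holds more than $m$ observations. Hence $|\Sigma'_j\psi_{jk}|\le CN_{jk}1\{N_{jk}>m\}$. Together with (14) and $|nP\psi_{jk}|\le\lambda_{jk}$, this gives

$$
|(\Sigma'_j-nP)\psi_{jk}|\le CT_{jk}. \tag{15}
$$

*Large radii.* Let $g_0$ be the density of the sum of the $|K^{(i)}|$ with $R_i>1$. For $l\ge1$, let $g_l$ be the corresponding density for $2^{-l}<R_i\le2^{1-l}$. By (13), $g_l\le Cm2^{ld}$. Also $\int g_l\le Cn$, so

$$
\|g_l\|_{L^r}\le Cm2^{ld/p}n^{1/r},\qquad l\ge0.
$$

For $l\ge1$, the function $g_l$ vanishes on $Q_{lk}$ unless $N_{lk}>m$, because $A>4$. When $N_{lk}>m$ we have $T_{lk}\ge m$. Therefore also

$$
\|g_l\|_{L^r}\le C2^{ld/p}\|T_{l\cdot}\|_r,\qquad l\ge1.
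$$

Hölder's inequality and bounded overlap give $\|\Sigma''_j\psi_{j\cdot}\|_r\le C2^{-jd/p}\sum_{l\le j}\|g_l\|_{L^r}$. Use the first bound on $g_l$ for $l\le J$ and the second for $l>J$. Since $d/p=\alpha+s$, we obtain for all $j\ge0$

$$
b_j\|\Sigma''_j\psi_{j\cdot}\|_r\le C\sum_{J<l\le j}2^{-(j-l)s}Z_l+C_J2^{-js}mn^{1/r-1/2}. \tag{16}
$$

By (2), (15), (16) and Young's inequality for sequences, $|\hat\nu_{n,m}(f-\Pi_Jf)|$ is bounded by the right side of (6). It remains to bound $\sqrt n(\hat P_{n,m}-P_n)\Pi_Jf$. The $N_{jk}$ are integers with sum $Dn$, so (14) gives

$$
\|(\Sigma'_j-nP_n)\psi_{j\cdot}\|_r\le Cmn^{\max(1/r,\,1-\kappa)}.
$$

Combining this with (16) for $j\le J$ bounds the remaining term by $C_Jmn^{-\varepsilon_0}$. □

**Lemma 10.** *Every $(N,M,H)$-block satisfies (10). Moreover, let $\mu_0,\mu_1,\dots$ be measures on $[0,1]^d$, each with a bounded density, whose sum $P$ is a probability measure. If $\sum_{l\ge1}w(\mu_l)<\infty$, then $P\in\mathcal P_0$.*

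*Proof.* Apply (2) with $J=-1$ to $W=W_{U_1+\dots+U_N}$. Choose a constant $c_0$ such that, for $j\ge M+c_0$, the support of $\psi_{jk}$ meets at most one cube of the block.

For $j<M+c_0$ we use $E\|W\psi_{j\cdot}\|_r\le E\|W\psi_{j\cdot}\|_2\le C\sqrt N\le C2^{Md/2}$. As $\alpha<d/2$, these levels contribute at most $C2^{Md}$.

For $j\ge M+c_0$ put $i=\max(j-H,0)$. At most $CN2^{id}$ of the variables $W\psi_{jk}$ are nonzero, and each has variance at most $C2^{-id}$. Thus, for every finite $v\ge1$,

$$
\big(E\|W\psi_{j\cdot}\|_r^v\big)^{1/v}\le C_v\gamma_N\gamma_{2^{id}}2^{-id/2}.
$$

The levels $M+c_0\le j\le H$ contribute at most $C\gamma_N\omega_H$: take $v=q'$ if $q'<\infty$, and sum a geometric series if $q'=\infty$. The remaining levels contribute at most

$$
C\gamma_N2^{H\alpha}\sum_{i\ge1}\gamma_{2^{id}}2^{i(\alpha-d/2)}\le C\gamma_N\omega_H,
$$

because $\alpha+d/r<d/2$. This proves (10).

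By Proposition 2 and Lemma 8, each $W_{\mu_l}$ has a tight version in $\ell^\infty(\mathcal U\cup\{1\})$. Take these versions independent. Their series converges almost surely in this space, since $\sum_lw(\mu_l)<\infty$ and $\sum_l\operatorname{Var}W_{\mu_l}1=1$. The sum is a tight version of $W_P$. In particular $\mathcal U$ is bounded in $L^2(P)$, and so $f\mapsto W_Pf-(W_P1)Pf$ is a tight version of $\mathbb G_P$. □
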